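# The Exact Delay Limit of Constant-Gain Leader-Following Consensus in Large Networks of Single-Input Agents with Multiple Known Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuning the constant link gains of a consensus protocol to tolerate long delays is a nonconvex problem, usually treated through sufficient matrix inequalities. We determine its exact limit when the size and graph of the network are free. The agents are identical single-input systems of any order, in companion form with matrix $A$, under bounded matched perturbations. Each directed link has its own known constant delay in a band $[h,H]$, $0<h<H$, and its own gains, of any sign and size. We prove that some network reaches consensus faster than a prescribed exponential rate if and only if an infinite-dimensional linear program, involving only one agent and the band, is feasible. Every sufficiently large network size then works, and a dense random network with independent delays filling the band admits suitable gains with probability tending to one. For $H\ge2h$, the condition is an eigenvalue test on the kernel $\operatorname{tr}e^{A|t-t'|}$ over $[0,h]$. If $A$ has spectral abscissa $\alpha>0$, the supremum of admissible $h$ is $\alpha^{-1}\ln H+O(1)$, whereas it stays bounded for acyclic graphs or a common delay. The necessary condition holds on every graph and also bounds the margin for unknown time-varying delays.

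## I. Introduction

In a leader-following multi-agent system (MAS), the followers must reproduce the motion of a leader from relative measurements. These measurements arrive late, and the lateness differs between links. A basic design question is how much delay can be absorbed by choosing the link gains well.

For single integrators with fixed gains, exact delay bounds go back to [2], [3]. The gain has been optimized for first-order agents with a uniform delay [4], and limits for dynamic protocols in discrete time are given in [5]. Arbitrarily long known delays can be handled when the agents are not exponentially unstable [6]. For a single unstable loop, [7] bounds the margin for an unknown delay, and [8] gives necessary conditions for static feedback with several delays. Synthesis methods for such feedback, including the recent one in [9], rest on sufficient conditions. Static output feedback design is NP-hard even without delay [10].

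It is also known that heterogeneity and cooperation can help. Spreading the delays can stabilize coupled oscillators [11], lengthening them can restore consensus [12], and a second delay can improve the decay rate of a scalar loop [13]. Numerically optimized heterogeneous flocks tolerate more delay than homogeneous ones [14]. Some delay-free agents can be stabilized by static gains only when coupled to copies of themselves [15]. These works do not determine how far such effects can go.

Gholami [1] considered high-order perturbed agents with a separate gain vector and delay on each link. He removed the perturbations by an integral sliding mode and proposed to maximize, over all link gains, a delay bound certified by linear matrix inequalities (LMIs). We ask for the true limit of this protocol, independently of any certificate. For known constant delays in a band, with the network free, we obtain three results.

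- The gain design problem is solvable exactly when a linear program for one agent is feasible. The same condition is the sharp threshold for large dense random networks (Theorem 1).
- If $H\ge2h$, the program reduces to one eigenvalue computation (Theorem 2).
- For exponentially unstable agents, the admissible shortest delay grows without bound, logarithmically in the longest one. Both cycles and unequal delays are needed for this (Corollary 1).

To our knowledge, no necessary and sufficient condition of this kind was previously available.

Section II collects the tools and Section III states the problem. Sections IV and V contain the results, Section VI gives examples, and Section VII concludes. The proofs are in the Appendix.

## II. Preliminaries

The followers are $1,\dots,N$ and the leader is $0$. A link $(i,j)$ means that follower $i$ receives a measurement relative to agent $j\ne i$. We write $\mathbf 1$ for a vector of ones, $D=d/dt$, and $\hat m(s)=\int e^{-st}m(t)\,dt$. Derivatives of nonsmooth functions are distributional. The letters $c,C$ denote positive constants that may change between occurrences.

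For a linear retarded equation with finitely many constant delays, all solutions tend to zero if and only if all characteristic roots have negative real part. The solutions and the fundamental matrix are $O(e^{\sigma t})$ for every $\sigma$ exceeding the largest real part of a root [16]. We also use three classical results.

**Lemma 1** (Paley–Wiener–Schwartz [17, Thm. 7.3.1]). An entire function satisfying $|F(s)|\le C(1+|s|)^k\max\{1,e^{-T\operatorname{Re}s}\}$ is the Laplace transform of a distribution supported in $[0,T]$. ■

**Lemma 2** (Boas–Kac [18]). A continuous positive definite function $\phi$ supported in $[-h,h]$ has the form $\phi(t)=\int f(t'+t)\overline{f(t')}\,dt'$ with $f\in L^2(0,h)$. ■

**Lemma 3** (Erdős–Rényi [19]). Suppose each edge between two sets of $k$ vertices is present independently with a fixed positive probability. Then a perfect matching exists with probability tending to one as $k\to\infty$. ■

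## III. Problem Statement

The agents obey

$$\dot x_i=Ax_i+B(u_i+w_i),\quad i=1,\dots,N,\qquad \dot x_0=Ax_0. \tag{1}$$

Here $A\in\mathbb R^{n\times n}$ is a companion matrix with last row $-(a_1,\dots,a_n)$, and $B=(0,\dots,0,b)^\top$ with $b>0$. The $a_k$ are arbitrary real numbers. Put $p(s)=\det(sI-A)$.

**Assumption 1.** The perturbations are measurable, and $|w_i(t)|\le\Gamma$ for a known $\Gamma$. ■

**Assumption 2.** Link $(i,j)$ delivers $(x_i-x_j)(t-\tau_{ij})$, where $\tau_{ij}\in[h,H]$ is a constant known at design time and $h>0$. The delays $\tau_{ij}$ and $\tau_{ji}$ may differ. ■

The objective is to decide for which bands constant gains can give $x_i-x_0\to0$ from all continuous initial histories, and at what exponential rate.

## IV. Distributed Consensus Protocol and Its Exact Limit

We use the protocol of [1], with the integral sliding variable [20] built on the last state component:

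$$u_i=v_i-\rho\operatorname{sign}\sigma_i,\qquad v_i(t)=-\sum_{j=0,\,j\ne i}^{N}k_{ij}\,(x_i-x_j)(t-\tau_{ij}), \tag{2}$$

$$\sigma_i=x_{i,n}+z_i,\qquad \dot z_i=-(Ax_i)_n-bv_i,\qquad z_i(0)=-x_{i,n}(0).$$

Here $\rho>\Gamma$. The rows $k_{ij}\in\mathbb R^{1\times n}$ are constant and vanish on absent links. A follower's own current state enters only the sliding term. We call the gains *position gains* if only their first entries can be nonzero.

Along Filippov solutions, $\dot\sigma_i=b(w_i-\rho\operatorname{sign}\sigma_i)$. Thus $\sigma_i^2$ is nonincreasing, so $\sigma_i\equiv0$ and $\dot x_i=Ax_i+Bv_i$. The errors $e_i=x_i-x_0$ therefore satisfy a retarded equation with characteristic function

$$\chi(s)=\det\big(p(s)I_N+L(s)\big), \tag{3}$$

where, with $k_{ij}(s)=b\,k_{ij}(1,s,\dots,s^{n-1})^\top$,

$$L_{ij}(s)=-k_{ij}(s)e^{-s\tau_{ij}}\quad(i\ne j),\qquad L_{ii}(s)=\sum_{j=0,\,j\ne i}^Nk_{ij}(s)e^{-s\tau_{ij}}.$$

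A *network* is a choice of $N$, links, delays and gains. For $\gamma\ge0$, it has *rate above $\gamma$* if $\chi$ has no zero in $\operatorname{Re}s\ge-\gamma$. Rate above $0$ is equivalent to consensus. The property survives small unknown variations of the delays.

**Lemma 4.** If a network has rate above $\gamma$, there are $\nu>0$ and $\gamma_1>\gamma$ such that $\|e(t)\|=O(e^{-\gamma_1t})$ for all measurable delays with $|\tau_{ij}(t)-\tau_{ij}|\le\nu$. ■

Define

$$g_\gamma(t)=e^{\gamma t}\operatorname{tr}e^{At},\qquad \Delta_j=\{t:\ jH<t<(j+1)h\},\quad j\ge0.$$

The *gaps* $\Delta_j$ consist of the positive times that are not sums of delays from the band. The first is $(0,h)$. If $h<H$, only finitely many are nonempty.

Consider the following linear program for a real function $m\in L^1(0,\infty)$:

$$p(D-\gamma)^j\,\frac{m(t)-g_\gamma(t)}{t}=0\quad\text{on }\Delta_j,\qquad j=0,1,2,\dots, \tag{4}$$

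$$H+2\int_0^\infty m(t)\cos(\omega t)\,dt>0\qquad\text{for all }\omega\in\mathbb R. \tag{5}$$

For $j=0$, condition (4) says that $m=g_\gamma$ on $(0,h)$.

**Theorem 1.** *Consider (1)–(2) under Assumptions 1 and 2, with $0<h<H$ and $\gamma\ge0$. Fix $\pi_0\in(0,1]$ and a probability distribution whose support is $[h,H]$. The following are equivalent.*

*(i) Some network with delays in $[h,H]$ has rate above $\gamma$.*

*(ii) The program (4)–(5) is feasible.*

*(iii) For every sufficiently large $N$, some network with $N$ followers, delays in $[h,H]$ and position gains has rate above $\gamma$.*

*(iv) Let each possible link, including those to the leader, be present independently with probability $\pi_0$, with independent delays from the given distribution. Then position gains giving rate above $\gamma$ exist with probability tending to one as $N\to\infty$.*

*The implication (i)⇒(ii) also holds when $h=H$.* ■

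**Remark 1.** For a given network, $m$ is the inverse Laplace transform of $\chi'(s-\gamma)/(N\chi(s-\gamma))$. Condition (4) expresses causality, and (5) follows from stability. The theorem says that nothing else obstructs consensus in a large network, although the set of stabilizing gains is in general nonconvex.

**Remark 2.** The proof adapts ideas from other fields. The necessity argument uses a trace formula of Poisson–Newton type [21] together with positivity, in the spirit of the Drinfeld–Vlăduţ bound [22]. The entire function in Appendix D comes from a small-norm gluing argument in the style of [23]. The first step of Appendix E is the generalized Clifford algebra construction of [24]. Theorem 2 uses Krein's extension principle (see [25]), and we include the short argument needed.

## V. Solving the Delay Optimization

Let $\mathcal K$ be the compact self-adjoint operator on $L^2(0,h)$ with kernel $g_\gamma(|t-t'|)$, and set

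$$\kappa_\gamma(h)=\sup_{\|f\|\le1}\big(-\langle\mathcal Kf,f\rangle\big). \tag{6}$$

This is the modulus of its most negative eigenvalue, or zero if there is none.

**Theorem 2.** *Let $0<h\le H$ and $\gamma\ge0$. If a network with delays in $[h,H]$ has rate above $\gamma$, then*

$$H>\kappa_\gamma(h). \tag{7}$$

*If $H\ge2h$, then (7) is equivalent to each statement of Theorem 1.* ■

Inequality (7) bounds the longest delay from *below*. When the fastest link is too slow, consensus requires links that are slower still.

**Corollary 1.** Let $\alpha=\gamma+\max\operatorname{Re}\lambda(A)>0$. Let $h^\star(H)$ be the supremum of those $h$ for which some network with delays in $[h,H]$ has rate above $\gamma$. Then

$$h^\star(H)=\alpha^{-1}\ln H+O(1)\qquad(H\to\infty).$$

If only acyclic graphs are allowed, or only networks with one common delay, the supremum is bounded independently of $H$. ■

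The next corollary applies to the uncertainty model of [1], whatever the graph, gains or Lyapunov functional.

**Corollary 2.** Suppose fixed gains achieve consensus for every member of a class of possibly time-varying delays that contains all common constant delays in $(0,\tau^\star)$. Then $\kappa_0(\tau)<\tau$ for all $\tau\in(0,\tau^\star)$. If the spectrum of $A$ is real, then $\tau^\star\operatorname{tr}A\le\pi^2/2$. ■

**Corollary 3.** If $p(s)=(s-a)^n$ and $\alpha=a+\gamma>0$, then

$$\kappa_\gamma(h)=nh\,\frac{\sinh y}{y},\qquad\text{where}\quad y\coth\frac y2=\alpha h. \tag{8}$$

Here $y\ge0$ if $\alpha h\ge2$, with limits taken at $y=0$, and $y\in i(0,\pi)$ if $\alpha h<2$. ■

## VI. Verification of Results

The following values come from the closed forms, not from simulation.

*First-order agents.* Let $p(s)=s-a$. With a common delay $\tau\ge h$, the function $\chi$ is a product of factors $s-a+\mu e^{-s\tau}$, $\mu\in\mathbb C$. On an acyclic graph it has at least one such factor. Each factor has a zero with real part at least $a-1/\tau$, because the principal Lambert function has real part at least $-1$ [26]. In both cases $(a+\gamma)h<1$ is necessary.

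For general networks with $H\ge2h$, Theorem 2 and (8) give the exact condition

$$(a+\gamma)h<y\coth\frac y2,\qquad\text{where}\quad \frac{\sinh y}{y}=\frac Hh.$$

| Networks allowed | Supremum of $(a+\gamma)h$ |
|---|---|
| Common delay, or acyclic graph | 1 |
| Any graph, $H=2h$ | 2.73 |
| Any graph, $H=10h$ | 4.60 |
| Any graph, $H=100h$ | 7.29 |

For $a=0$, these are the speed limits of single-integrator tracking under (2).

*Inverted pendulums.* Let $p(s)=s^2-a^2$ and $\gamma=0$. The kernel $2\cosh a(t-t')$ has rank two. Its negative eigenvalue belongs to $\sinh a(t-h/2)$, which gives $\kappa_0(h)=\sinh(ah)/a-h$. For the band $[h,2h]$, consensus is possible exactly when $\sinh(ah)<3ah$, that is, for $ah$ below about $2.84$. A single follower has the classical limit $a\tau<\sqrt2$ [27].

*The example of [1].* There $p(s)=s^3+3s^2+2s+1$ is Hurwitz, with spectral abscissa about $-0.338$. Zero linear gains give consensus under any delay, so the reported $0.8$ s is not a limit of the protocol. A limit appears for rates $\gamma>0.338$, where Corollary 1 applies with $\alpha\approx\gamma-0.338$.

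## VII. Conclusions

For single-input agents with known link delays in a nondegenerate band, constant-gain consensus in large networks is governed exactly by a linear program. For $H\ge2h$ it is governed by one eigenvalue.

The sufficiency proof gives no useful bound on the network size, the gains or the tolerance $\nu$ of Lemma 4. It uses gains of both signs and unequal delays on opposite links, whereas [1] takes positive gains and symmetric delays. The necessary conditions remain valid under those restrictions. The exact limit under them is left open, as are the exact limits on a prescribed graph and for a common delay with $n\ge2$.

## Appendix

### A. Proof of Lemma 4

Choose $\gamma<\gamma_1<\gamma_2$ such that the nominal solutions and fundamental matrix are $O(e^{-\gamma_2t})$, and let $\nu<h$. Write the perturbed equation as the nominal one with a forcing term $\varepsilon(t)$. For $t\ge4H$,

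$$\|\varepsilon(t)\|\le C\nu\operatorname*{ess\,sup}_{[t-2H,t]}\|\dot e\|\le C\nu\sup_{[t-4H,t]}\|e\|.$$

On $[0,4H]$, Gronwall's inequality bounds $e$ by a multiple of the norm $S_0$ of its initial history. Put $S(t)=\sup_{0\le t'\le t}e^{\gamma_1t'}\|e(t')\|$. Variation of constants gives $S(t)\le CS_0+C\nu S(t)$, with $C$ independent of $\nu$ and $t$. Take $C\nu\le1/2$. ■

### B. Two preparations for Theorem 1

Replacing $s$ by $s-\gamma$ in (3) replaces $p(s)$ by $p(s-\gamma)$ and $k_{ij}(s)$ by $e^{\gamma\tau_{ij}}k_{ij}(s-\gamma)$. This is a bijection on gains that preserves position gains. **We therefore assume $\gamma=0$ from now on** and write $g=g_0$, so that $\hat g=p'/p$. A network with rate above $0$ is called stable.

For $j\ge1$, let $\mathcal C_j$ be the set of real, locally integrable functions $\varphi$ that vanish for $t<jh$ and satisfy $p(D)^j\varphi=0$ on $(jH,\infty)$. Call a real, locally integrable $\varphi$ *compatible* if it vanishes for $t<h$ and $p(D)^j\varphi=0$ on $\Delta_j$ for all $j\ge1$. Condition (4) says that $(g-m)/t$ is compatible.

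**Lemma 5.** A function is compatible if and only if it is a locally finite sum $\sum_{j\ge1}\varphi_j$ with $\varphi_j\in\mathcal C_j$. If a compatible function is also annihilated by $p(D)^d$ on $(dH,\infty)$, the sum can be ended at $j=d$. Convolutions of compatible functions are compatible.

*Proof.* On $\Delta_j$, a member of $\mathcal C_i$ vanishes if $i>j$ and is annihilated by $p(D)^j$ if $i\le j$. So the stated sums are compatible.

Conversely, let $\varphi$ be compatible. Suppose inductively that $\psi=\varphi-\sum_{i<j}\varphi_i$ vanishes for $t<jh$. Set $\varphi_j=\psi$ for $t\le jH$. For $t>jH$, let $\varphi_j$ be the solution of $p(D)^j\varphi_j=0$ that agrees with $\psi$ on $\Delta_j$, or zero if $\Delta_j$ is empty. Then $\varphi_j\in\mathcal C_j$, and $\psi-\varphi_j$ vanishes for $t<(j+1)h$. Under the extra hypothesis, the remainder $\psi$ at step $d$ already lies in $\mathcal C_d$.

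Finally, for $\varphi\in\mathcal C_i$ the distribution $p(D)^i\varphi$ is supported in $[ih,iH]$. Hence $\mathcal C_i*\mathcal C_j\subset\mathcal C_{i+j}$. ■

### C. Proof of (i)⇒(ii)

Here $h=H$ is allowed. Expanding (3) shows that $\chi-p^N$ is a finite sum of terms $Q(s)e^{-s\tau}$ with $\deg Q<nN$ and $h\le\tau\le NH$. On every half-plane $\operatorname{Re}s\ge-c$, as $|s|\to\infty$,

$$\chi(s)=s^{nN}\big(1+O(1/|s|)\big),\qquad \chi'(s)=O(|s|^{nN-1}).$$

By stability, $\chi'/(N\chi)$ is holomorphic and bounded by $C/(1+|s|)$ on some half-plane $\operatorname{Re}s>-\eta$ with $\eta>0$. It belongs to the Hardy space $H^2$ there. So it equals $\hat m$ for a real $m$ with $e^{\eta t}m\in L^2(0,\infty)$, and in particular $m\in L^1$.

The entries of $L/p$ are transforms of functions in $\mathcal C_1$, whose norms in $L^1(e^{-ct}dt)$ tend to zero as $c\to\infty$. For large $\operatorname{Re}s$, therefore,

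$$\frac1N\log\frac{\chi}{p^N}=\sum_{j\ge1}\frac{(-1)^{j-1}}{jN}\operatorname{tr}\big[(L/p)^j\big]=\hat\varphi,$$

with convergence in that convolution algebra. The $j$th term comes from $\mathcal C_j$, so $\varphi$ is compatible. Differentiation gives $m=g-t\varphi$, which proves (4).

For (5), put

$$\Theta(s)=e^{-NHs}\chi(-s)/\chi(s).$$

This function is holomorphic and bounded on $\operatorname{Re}s\ge0$, and has modulus one on the imaginary axis. By the Phragmén–Lindelöf principle, $|\Theta|\le1$.

The function $\chi$ has a zero, since a zero-free entire function of exponential type is an exponential and cannot behave like $s^{nN}$. Hence $\Theta$ is nonconstant, and $|\Theta|<1$ in the open half-plane. By Hopf's boundary lemma, at each $s=i\omega$,

$$0>\frac{\partial\log|\Theta|}{\partial\operatorname{Re}s}=-NH-2N\operatorname{Re}\hat m(i\omega).$$

This is (5). ■

### D. From the linear program to stable forms

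A *stable form* is a real homogeneous polynomial $f(\xi_0,\dots,\xi_r)$ with $f(1,0,\dots,0)=1$, together with delays $\tau_1,\dots,\tau_r\in[h,H]$, such that

$$f\big(p(s),e^{-s\tau_1},\dots,e^{-s\tau_r}\big)\ne0\qquad\text{for }\operatorname{Re}s\ge0.$$

**Lemma 6.** If $h<H$ and (ii) holds, there are stable forms of every sufficiently large degree $d$.

*Proof.* **Step 1: a zero-free model.** Choose $T$ so that all gaps lie in $(0,T)$. The left side of (5) is continuous and tends to $H$ at infinity, so its infimum is positive. We may therefore replace $m$, outside the gaps, by a compactly supported step function close to it in $L^1$. On each gap, $m$ is an exponential polynomial. Thus $m$ now has bounded variation and compact support. Its transform is entire and is $O(1/|s|)$ on every half-plane $\operatorname{Re}s\ge-c$.

Put $\varphi=(g-m)/t$. For large $c_0$, the function $e^{-c_0t}\varphi$ is integrable and of bounded variation, so $\hat\varphi=O(1/|s|)$ on $\operatorname{Re}s\ge c_0$. Define there

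$$U=p\,e^{\hat\varphi},\qquad\text{so that}\qquad U'/U=\hat m.$$

The last identity extends $U$ to a zero-free entire function, real on the real axis. Integrating it along horizontal segments shows that

$$U(s)=s^n\big(1+O(1/|s|)\big)\quad\text{on every half-plane }\operatorname{Re}s\ge-c. \tag{9}$$

By (5) and uniform continuity, there are $H_0\in(0,H)$ and $\eta>0$ such that $2\operatorname{Re}\hat m\ge-H_0$ for $-3\eta\le\operatorname{Re}s\le0$. Set

$$V(s)=U(s-2\eta),\qquad \theta(s)=e^{-Hs}\frac{V(-s)}{V(s)},\qquad \theta_0(s)=(-1)^ne^{-Hs}.$$

Integrating $\operatorname{Re}(V'/V)$ gives $|V(-\eta+i\omega)|\le e^{H_0\eta}|V(\eta+i\omega)|$. Consequently,

$$|\theta|,\ |\theta_0|\le q:=e^{-(H-H_0)\eta}<1\qquad\text{on }\operatorname{Re}s=\eta.$$

By (9), $|\theta-\theta_0|\le C/(1+|s|)$ on the strip $|\operatorname{Re}s|\le\eta$. So the $L^2$ norm of $\theta^d-\theta_0^d$ on the line $\operatorname{Re}s=\eta$ is at most $Cdq^{d-1}$.

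**Step 2: an entire function of type at most $dH$.** Let $\mathcal H$ be the real Hilbert space of $L^2$ functions on that line with $\beta(\bar s)=\overline{\beta(s)}$. Its elements are the two-sided Laplace transforms of the real functions in $L^2(\mathbb R,e^{-2\eta t}dt)$. Let $P$ be the orthogonal projection that keeps the times $t\le T$.

A function $\beta\in P\mathcal H$ extends holomorphically to $\operatorname{Re}s<\eta$. Its $L^2$ norm on $\operatorname{Re}s=\sigma\le\eta$ is at most $e^{(\eta-\sigma)T}\|\beta\|$. In particular, $\check\beta(s):=\beta(-s)$ satisfies $\|\check\beta\|\le e^{2\eta T}\|\beta\|$.

For large $d$ we have $q^de^{2\eta T}\le1/2$, and the contraction principle solves

$$\beta=-P\big[\theta^d-\theta_0^d+\theta^d\check\beta\big].$$

Put $\psi=(I-P)[\theta^d-\theta_0^d+\theta^d\check\beta]$. Then $\|\beta\|$ and $\|\psi\|$ are $O(dq^d)$, and on the line

$$\psi=\beta+\theta^d-\theta_0^d+\theta^d\check\beta. \tag{10}$$

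The left side extends holomorphically to $\operatorname{Re}s>\eta$, and the right side to $|\operatorname{Re}s|<\eta$. Both attain their boundary values in $L^2$. By Morera's theorem they form one holomorphic function $\psi$ on $\operatorname{Re}s>-\eta$.

The $L^2$ norms of $\psi$ on vertical lines are uniformly bounded. By the mean value property, $\psi$ is bounded on $\operatorname{Re}s\ge0$. On $\operatorname{Re}s\ge2\eta$, the Cauchy–Schwarz inequality gives $|\psi|\le C\|\psi\|$ with $C$ independent of $d$.

Define $W=V^d(1+\theta_0^d+\psi)$. By (10), on the strip,

$$W(s)=V(s)^d\big(1+\beta(s)\big)+e^{-dHs}V(-s)^d\big(1+\beta(-s)\big).$$

Thus $W(s)=e^{-dHs}W(-s)$. This identity extends $W$ to an entire function with

$$|W(s)|\le C_d(1+|s|)^{nd}\max\{1,e^{-dH\operatorname{Re}s}\}.$$

Put $F(s)=W(s+2\eta)$. By Lemma 1, $F$ is the transform of a distribution supported in $[0,dH]$. Moreover,

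$$F=U^d(1+R),\qquad R(s)=\epsilon\,e^{-dHs}+\psi(s+2\eta),\qquad |\epsilon|=e^{-2\eta dH}.$$

For all large $d$ we have $dH\ge T$, $|\epsilon|\le1/16$, and $|R|\le1/2$ on $\operatorname{Re}s\ge0$. Fix such a $d$. By (9),

$$|F(s)|\ge\tfrac12|U(s)|^d\ge c\,(1+|s|)^{nd}\qquad(\operatorname{Re}s\ge0). \tag{11}$$

**Step 3: the gap conditions.** The function $R$ is the transform of a point mass at $dH$ plus an integrable function supported in $[T,\infty)$. Hence, for large $\operatorname{Re}s$,

$$F/p^d=e^{d\hat\varphi}(1+R)=1+\epsilon\,e^{-dHs}+\hat E,$$

where $E$ is real and locally integrable. For $t<T$, it coincides with the locally finite sum $\sum_{k\ge1}d^k\varphi^{*k}/k!$. So $E$ is compatible, by Lemma 5.

The support property of $F$ gives $p(D)^dE=0$ on $(dH,\infty)$. By Lemma 5 again, $E=\sum_{j=1}^dE_j$ with $E_j\in\mathcal C_j$. Each $p^j\hat E_j$ is entire, and

$$F=p^d+\epsilon\,p^de^{-dHs}+\sum_{j=1}^dp^{d-j}\,(p^j\hat E_j).$$

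**Step 4: finitely many delays.** We make three changes. Each preserves a lower bound $c(1+|s|)^{nd}$ on $\operatorname{Re}s\ge0$.

First, replace the point mass at $dH$ by the same mass spread uniformly over $[dH-\delta,dH]$, and absorb it into $E_d$. This changes $F$ by at most $|\epsilon||p|^d\min\{2,\delta|s|\}$. Outside a fixed disc, $|p|^d\le2|U|^d\le4|F|$, so the change is at most $|F|/2$. The same holds inside the disc when $\delta$ is small.

Second, alter $E_j$ inside $(jh,jH)$ by a function of $L^1$ norm at most $\delta_1$. Choose the alteration so that $E_j$ is smooth, vanishes near $jh$, and agrees near $jH$ with its exponential polynomial tail. This changes $F$ by at most $d\delta_1|p|^d$. Now $\phi_j=p(D)^jE_j$ is smooth and supported in $(jh,jH)$, and $p^j\hat E_j=\hat\phi_j$.

Third, lump $\phi_j(t)\,dt$ into point masses on a grid of mesh $\delta_2$. This changes $p^{d-j}\hat\phi_j$ by at most $C\delta_2|s||p|^{d-j}\le C\delta_2(1+|s|)^{nd}$.

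For small $\delta_1$, and then small $\delta_2$, the result has no zero in $\operatorname{Re}s\ge0$. Every grid point in $[jh,jH]$ equals $j\tau$ for some $\tau\in[h,H]$. The result therefore comes from a stable form

$$f=\xi_0^d+\sum_{l=1}^rc_l\,\xi_0^{d-j_l}\xi_l^{j_l},\qquad c_l\in\mathbb R,\quad 1\le j_l\le d.\qquad ■$$

### E. From stable forms to networks

A *pencil* is a real matrix $M(\xi)=\xi_0I+\sum_{l=1}^r\xi_lK_l$. Call a linear form *simple* if it is a multiple, possibly zero, of one of $\xi_1,\dots,\xi_r$.

Suppose all off-diagonal entries and all row sums of $M-\xi_0I$ are simple. Read an entry $-k\xi_l$ at $(i,j)$ as a link with $k_{ij}(s)=k$ and delay $\tau_l$. Read a row sum $k\xi_l$ as a leader link with $k_{i0}(s)=k$ and delay $\tau_l$. Substituting $\xi=(p(s),e^{-s\tau_1},\dots,e^{-s\tau_r})$ then gives exactly the matrix $pI+L$ of a network with position gains.

**Lemma 7.** Suppose stable forms $f$ and $f_+$ of degrees $d\ge2$ and $d+1$ exist. Then there are stable networks with position gains, delays in $[h,H]$, and sizes $N_1\ge2$ and $N_2\equiv1\pmod{N_1}$.

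*Proof.* Regard both forms as polynomials in one common list of variables.

**Step 1: a pencil.** We construct $M$ with two properties:

- (P1) $\det M(\xi)\ne0$ whenever $f(\xi)\ne0$.
- (P2) For every real form $Q$ of degree $d-1$, the function $Q/f$ is a real linear combination of entries of $M^{-1}$.

Write $f=\sum_{t=1}^J\ell_{t,0}\cdots\ell_{t,d-1}$ with real linear forms $\ell_{t,i}$. For each monomial of degree $d-1$, include a product whose first $d-1$ factors make up that monomial and whose last factor is zero.

Let $\zeta=e^{2\pi i/d}$. On the space with basis $\mathbf e_\mu$, $\mu\in(\mathbb Z/d)^J$, define

$$X_t\mathbf e_\mu=\zeta^{\mu_1+\dots+\mu_{t-1}}\,\ell_{t,\mu_t}\,\mathbf e_{\mu+1_t},$$

where $1_t$ is the $t$th unit vector. Then $X_t^d=\ell_{t,0}\cdots\ell_{t,d-1}I$, and $X_uX_t=\zeta X_tX_u$ for $t<u$. The intermediate Gaussian binomial coefficients vanish at a primitive $d$th root of unity. Hence $X=\sum_tX_t$ satisfies

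$$X^d=\sum_tX_t^d=fI.$$

The entry of $X^{d-1}=fX^{-1}$ that takes $\mathbf e_0$ to $\mathbf e_{(d-1)1_t}$ is $\ell_{t,0}\cdots\ell_{t,d-2}$. So every monomial of degree $d-1$ occurs as an entry.

Since $X(1,0,\dots,0)^d=I$, we can form $M_c=X(1,0,\dots,0)^{-1}X$. Replace each coefficient matrix $K+i\tilde K$ of $M_c$ by $\begin{pmatrix}K&-\tilde K\\ \tilde K&K\end{pmatrix}$. The resulting real pencil $M$ is similar to the direct sum of $M_c$ and its coefficientwise conjugate. As $f$ is real, (P1) holds. Property (P2) holds with complex coefficients, and hence with their real parts.

**Step 2: simple off-diagonal entries.** Call a pencil a *lift* of $M$ if a constant real similarity makes it block triangular with all diagonal blocks equal to $M$. Lifts inherit (P1) and (P2). Commuting real nilpotent matrices $Z_1,\dots,Z_r$ can be made strictly triangular simultaneously. So, for any real matrices $G_l$,

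$$M\otimes I+\sum_l\xi_l\,G_l\otimes Z_l \tag{12}$$

is a lift of $M$.

The matrices

$$J_0=\begin{pmatrix}1&-3&0\\0&1&0\\0&0&1\end{pmatrix},\qquad J_1=\begin{pmatrix}0&0&1\\1&0&0\\-3&1&0\end{pmatrix}$$

have disjoint supports, and $J_0^{-1}J_1$ has characteristic polynomial $(\lambda-1)^3$. Let $Y_0=J_0^{\otimes r}$, and obtain $Y_l$ by replacing its $l$th factor with $J_1$. Then $Y_1,\dots,Y_r$ have pairwise disjoint supports, and the matrices $Z_l=Y_0^{-1}Y_l-I$ are nilpotent and commute.

As successive lifts are taken, call the set of copies of an original index a cluster. For clusters $i\ne j$, apply (12) with $G_l$ equal to the block $K_l^{ij}$, padded with zeros. Then conjugate by the block diagonal matrix equal to $I\otimes Y_0$ on cluster $i$ and to $I$ elsewhere.

Block $(i,j)$ becomes $\sum_l\xi_lK_l^{ij}\otimes Y_l$, whose entries are simple. Every other off-diagonal block is tensored with a constant matrix, so simple entries stay simple. Diagonal blocks are tensored with $I$ and stay diagonal. After treating each ordered pair of clusters once, all off-diagonal entries are simple.

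**Step 3: simple row sums.** Index $\mathbb R^{r^2}$ by an $r\times r$ array. Let $\mathbf r_l$ and $\mathbf c_l$ be the indicator vectors of its $l$th row and column. Now put

$$Z_l=(\mathbf c_l-\mathbf 1/r)\,\mathbf r_l^\top.$$

Then $Z_lZ_k=0$ for all $k,l$, and $Z_l\mathbf 1=r\mathbf c_l-\mathbf 1$. The $Z_l$ occupy disjoint sets of columns.

Apply (12) with $G_l=\operatorname{diag}(K_l\mathbf 1)$. The off-diagonal entries remain simple. The vector of row sums of the delayed part becomes $r\sum_l\xi_l(K_l\mathbf 1)\otimes\mathbf c_l$. Its entries are simple because the $\mathbf c_l$ have disjoint supports.

Call this final pencil $M$. By (P1), it defines a stable network, of some size $N_1\ge2$.

**Step 4: one more follower.** Choose a linear form $\ell$, with $\xi_0$-coefficient one, so that every monomial of $f_+-\ell f$ has degree at least two in $\xi_1,\dots,\xi_r$. By (P2),

$$\frac{f_+}{f}=\ell+\sum_{t=1}^kc_t\,\xi_{l_t}\xi_{l'_t}\,(M^{-1})_{i_tj_t}$$

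for suitable indices and real $c_t$.

Take $k$ copies of $M$ and one new index $*$, with diagonal entry $\ell$. Put $-c_t\xi_{l_t}$ in row $*$, at column $i_t$ of copy $t$. Put $\xi_{l'_t}$ in column $*$, at row $j_t$ of copy $t$. By the Schur complement, the resulting pencil $M_+$ has determinant $(\det M)^kf_+/f$.

To repair its row sums, append $r$ further copies of $M$. In each row of $M_+$, and for each $l$, place a multiple of $\xi_l$ in the first column of the $l$th appended copy, chosen to cancel the $\xi_l$ part of that row sum.

The enlarged pencil is block triangular, with determinant $(\det M)^{k+r}f_+/f$. Its off-diagonal entries and the row sums of its delayed part are simple. It defines a stable network of size $N_2=(k+r)N_1+1$. ■

### F. Completion of the proof of Theorem 1

Each of (iii) and (iv) implies (i). Assume (ii), and take the two networks supplied by Lemmas 6 and 7. Every large $N$ equals $k_1N_1+k_2N_2$ with $k_1\ge0$ and $0\le k_2<N_1$. Disjoint copies sharing the leader prove (iii).

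For (iv), take $\nu$ from Lemma 4 for both networks. Say that a possible link *fits* a required link if it is present and its delay is within $\nu$ of the required one. Each such event has probability at least some $\pi_1>0$. Divide the followers into $N_1$ classes, the first of size $k_1+k_2N_2$ and the others of size $k_1$. The three stages below inspect disjoint sets of links.

*Stage 1.* Cut each class into disjoint blocks of size $N_1$, reserving half of the first class for blocks of size $N_2$. Independently for each block, its internal and leader links fit the corresponding network with a fixed positive probability. There are order $N$ blocks of each kind. So, with probability tending to one, we can select $\lfloor\sqrt N\rfloor$ copies of the first network in every class, and $k_2$ copies of the second in the first class. Call the selected followers the core. Every class has $k_1-N_1\lfloor\sqrt N\rfloor$ followers left.

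*Stage 2.* Assemble the remaining followers into copies of the first network, with class $j$ supplying its $j$th follower. Ignore leader links for now. At step $j$, join a partial copy to a candidate from class $j$ if all required links between them fit. These events use disjoint, uninspected links and have a fixed positive probability. By Lemma 3, all $N_1-1$ steps admit perfect matchings with probability tending to one.

*Stage 3.* Replace each leader link required in Stage 2 by a fitting link to a core follower in another class. The probability that some replacement is unavailable is at most $N(1-\pi_1)^{\lfloor\sqrt N\rfloor}$, which tends to zero.

Give the selected links their prescribed gains, and all others zero gain. Then $pI+L$ is block triangular. Each diagonal block is the characteristic matrix of one of the two networks, with delays changed by at most $\nu$. By Lemma 4, the whole network is stable. ■

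### G. Proof of Theorem 2

Let $m$ satisfy (4)–(5), and let $\varepsilon\in(0,H]$ be the infimum of the left side of (5). Since $m=g$ on $(0,h)$, Plancherel's theorem gives, for $f\in L^2(0,h)$,

$$H\|f\|^2+\langle\mathcal Kf,f\rangle=\frac1{2\pi}\int\big(H+2\operatorname{Re}\hat m(i\omega)\big)|\hat f(i\omega)|^2d\omega\ge\varepsilon\|f\|^2.$$

So $\kappa_0(h)\le H-\varepsilon$. Together with Appendix C, this proves the necessity of (7).

Now let $H\ge2h$, so that $(0,h)$ is the only gap, and suppose the program is infeasible. As $m$ ranges over the integrable extensions of $g|_{(0,h)}$, the left sides of (5) form an affine subset of $C([0,\infty])$. This subset misses the open cone of strictly positive functions.

By Hahn–Banach separation, there is a probability measure $\mu$ on $[0,\infty]$ such that, for all these $m$,

$$H+2\int_0^\infty m(t)\phi(t)\,dt\le0,\qquad \phi(t)=\int_{[0,\infty)}\cos(\omega t)\,d\mu(\omega).$$

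As $m$ is arbitrary beyond $h$, the function $\phi$ vanishes there. It is even, continuous and positive definite, with $\phi(0)\le1$. Lemma 2 supplies $f$ with $\|f\|\le1$ and

$$\langle\mathcal Kf,f\rangle=2\int_0^hg\phi\,dt\le-H.$$

Thus (7) fails. ■

### H. Proofs of the corollaries

*Corollary 1.* We have $\kappa_0(h)\le2\int_0^h|g|\le(2n/\alpha)e^{\alpha h}$.

For a lower bound, let $\lambda_0$ be an eigenvalue with real part $\alpha$ and multiplicity $n_0$. Choose $f_1\in L^2(0,1)$ such that $\hat f_1$ equals $1$ at $\lambda_0$ and $0$ at the other eigenvalues. Then $(\mathcal Kf_1)(t)=n_0e^{\lambda_0t}$ for $t\ge1$.

For $h\ge2$, let $f_2=-e^{\lambda_0t-\alpha h}$ on $[h-1,h]$ and zero elsewhere. The norm of $f_1+f_2$ and the terms $\langle\mathcal Kf_i,f_i\rangle$ are bounded in $h$, while $\langle\mathcal Kf_1,f_2\rangle\le-e^{\alpha(h-2)}$. Therefore

$$c\,e^{\alpha h}-C\le\kappa_0(h)\le C\,e^{\alpha h}. \tag{13}$$

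By Theorem 2, feasibility forces $\alpha h\le\ln H+C$. Conversely, for large $H$ and a suitable $C$, the inequality $\alpha h\le\ln H-C$ implies both (7) and $H\ge2h$.

In an acyclic network, some follower has no link to another follower. It forms by itself a stable network with one delay $\tau\ge h$. In this case, and for a common delay $\tau$, Theorem 2 gives $\kappa_0(\tau)<\tau$. By (13), $\tau$ is bounded. ■

*Corollary 2.* The first claim is Theorem 2 with $h=H=\tau$. For the second, take $f(t)=\sqrt{2/\tau}\cos(\pi t/\tau)$. Its autocorrelation on $[0,\tau]$ is

$$\phi(t)=(1-t/\tau)\cos(\pi t/\tau)-\pi^{-1}\sin(\pi t/\tau).$$

This function changes sign once, from positive to negative. Also $\int_0^\tau\phi=0$ and $\int_0^\tau t\phi=-\tau^2/\pi^2$.

For real eigenvalues, $g(t)-t\operatorname{tr}A$ has derivative $\sum_\lambda\lambda(e^{\lambda t}-1)\ge0$. Its integral against $\phi$ is therefore nonpositive, and

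$$\langle\mathcal Kf,f\rangle=2\int_0^\tau g\phi\,dt\le-\frac{2\tau^2}{\pi^2}\operatorname{tr}A.$$

Hence $\tau\operatorname{tr}A<\pi^2/2$. Let $\tau\uparrow\tau^\star$. ■

*Corollary 3.* The kernel is $ne^{\alpha|t-t'|}$. The function $u=\mathcal Kf$ is the unique solution of

$$u''-\alpha^2u=2n\alpha f,\qquad u'(0)=-\alpha u(0),\quad u'(h)=\alpha u(h).$$

So the eigenvalues of $\mathcal K$ are $-2n\alpha/(\alpha^2-k^2)$, where $k^2$ ranges over the eigenvalues of $f''=k^2f$ with these boundary conditions.

The largest $k^2$ belongs to $\cosh k(t-h/2)$, with $k\tanh(kh/2)=\alpha$. Then $k>\alpha$, and the eigenvalue of $\mathcal K$ is positive.

The next belongs to the first eigenfunction that is odd about $h/2$, with $k\coth(kh/2)=\alpha$ and $k^2<\alpha^2$. It gives the most negative eigenvalue. With $y=kh$, its modulus is $2n\alpha/(\alpha^2-k^2)=nh\sinh(y)/y$. ■
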